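# One-Pass Wavelet Decompositions in Optimal Space and Constant Time per Item

Claude

*Autonomous unpublished manuscript*

**Abstract**—We present a one-pass algorithm that finds a $B$-term Haar wavelet representation of a signal of length $N$, given as an unordered stream of positive integer increments. If some $B$ terms hold an $\eta$ fraction of the energy, then with probability $1-\delta$ the output has pseudoenergy at least $1-\epsilon$ times the best possible. The algorithm uses $O(B\epsilon^{-2}\eta^{-1}\log(2/\eta\delta))$ words and $O(\log^2(2/\epsilon\eta\delta))$ worst-case time per item. For fixed $\epsilon,\eta,\delta$, this is $O(B)$ words and constant time, where the best earlier bounds that we know are $O(B\log N)$ words and $O(\log^2N)$ time. For small fixed $\epsilon,\eta,\delta$, $B\le\sqrt N$, and total weight up to $N^2$, we show that this space is optimal and cannot be achieved if deletions are allowed.

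**Index Terms**—Data streams, wavelets, randomized algorithms, heavy hitters, lower bounds.

## 1 Introduction

Many large data sets are seen only as a sequence of increments. Consider a router that accounts for the bytes sent by each source address. Every packet raises one entry of a vector indexed by the addresses. The vector is too long to store, and there is time for only a few operations per packet. An operator still wants to know how the traffic is spread over the address space. A few large Haar wavelet coefficients often tell this well, since they record where, and at what scale, the traffic is concentrated.

Gilbert, Kotidis, Muthukrishnan, and Strauss [9, Theorem 4] showed that such a summary can be found in one pass. If some $B$-term representation holds an $\eta$ fraction of the energy of the signal, their algorithm finds one whose pseudoenergy (the reduction in squared error) is at least a $(1-\epsilon)\eta$ fraction. If no representation is that good, it says so. Its space and per-item time are
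$$O\big(\log^2(N)\log(N/\delta)\,B^2/(\eta\epsilon)^2\big).$$
Later sketches are cheaper, but two factors of $\log N$ have remained. An item touches about $\log N$ coefficients, and about $\log N$ counters are needed to learn the index of a large one.

In this paper, we remove both factors for the cash register model of [9], in which increments are positive and arrive in any order. Our main result, Theorem 9, gives the same guarantee with
$$O\Big(\frac{B}{\epsilon^2\eta}\log\frac{2}{\eta\delta}\Big)\ \text{words}\qquad\text{and}\qquad O\Big(\log^2\frac{2}{\epsilon\eta\delta}\Big)\ \text{worst-case time per item}.$$
It holds on a word RAM, for a stream that is fixed in advance. For fixed $\epsilon,\eta,\delta$, the bounds compare as follows.

| Method | Space | Time per item | Deletions |
|---|---|---|---|
| Gilbert et al. [9] | $O(B^2\log^3N)$ | $O(B^2\log^3N)$ | yes |
| Sparse recovery on the coefficients [5], [13], [15] | $O(B\log N)$ words | $O(\log^2N)$ | yes |
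| This paper | $O(B)$ words | $O(1)$ | no |

We also prove lower bounds. For small $\epsilon,\eta$ and large $N$, at least $\Omega(B/(\epsilon^2\eta))$ bits are needed, so the powers of $B$, $\epsilon$, and $\eta$ in our space bound are the right ones. For small fixed $\epsilon,\eta$, with $B\le\sqrt N$ and total weight up to $N^2$, at least $\Omega(B\log N)$ bits are needed, which matches our bound. In that range, allowing deletions raises the requirement to $\Omega(B\log^2N)$ bits.

Section 2 reviews related work. Sections 3 and 4 fix the model and the wavelet notation. Section 5 proves the lower bounds, Section 6 presents the algorithm and its analysis, and Section 7 concludes.

## 2 Related Work

Wavelet synopses under updates were studied by Matias, Vitter, and Wang [14], who used probabilistic counting. The algorithm of [9] builds on the sketches of [1]. Gilbert et al. [8] approximate the optimal error within a factor $1+\epsilon$, with resources polynomial in $B$, $1/\epsilon$, and $\log N$. Cormode, Garofalakis, and Sacharidis [6] sketch the coefficients rather than the signal, and obtain update and query times polylogarithmic in $N$. Other error norms are treated in [11].

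Once items are translated into coefficient updates, any sparse recovery sketch applies [5], [10], [13], [15], [17]. Nakos and Song [15], for example, obtain a $B$-sparse output from $O(\epsilon^{-1}B\log(\epsilon N/B)+\epsilon^{-2}B\log(B/\epsilon))$ measurements. Like [10] and [15], we first list candidates and then estimate them. All of these sketches are linear. They support deletions and are therefore subject to Theorem 3 below.

The closest work in technique is that of Braverman et al. [3], [4]. Their BPTree algorithm finds the large entries of an insertion-only stream in a number of words independent of $N$. It learns a hashed label one bit at a time, with shrinking thresholds, and bounds the noise by chaining with fourth moments. We take both ideas from them. Their analysis uses the fact that the entries in every hash bucket only grow, whereas wavelet coefficients both rise and fall. One can run BPTree on the interval sums at each level, but this costs a factor $\log N$ again. Our replacement for monotonicity within a bucket is a maximal inequality for randomly hashed Haar coefficients (Lemma 5). Its proof truncates along the chain, as in Ossiander's bracketing argument [16].

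Updating one random level of a hierarchy was proposed by Ben Basat et al. [2] for $\ell_1$ hierarchical heavy hitters on long streams. We sample levels at geometric rates, which gives an $\ell_2$ guarantee for streams of every length. Our lower bounds adapt the gadget of Price and Woodruff [17] and the stacking of scales in [7], [12].

## 3 Data Streams and the Processing Model

The signal $a$ has length $N=2^n$. In the *cash register model*, the stream consists of items $(i_t,\Delta_t)$, $t=1,\dots,m$, where $\Delta_t$ is a positive integer to be added to $a_{i_t}$. The ordered and aggregate formats of [9] are special cases. The stream is nonempty and does not depend on the algorithm's random choices. We know a bound $M$ on its total weight $\sum_t|\Delta_t|$.

Write $a(t)$ for the signal after $t$ items, and $\|\cdot\|$ for the Euclidean norm. For $s\le t$, both $a(s)$ and $a(t)-a(s)$ are nonnegative. Hence
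$$\|a(t)-a(s)\|^2\le\|a(t)\|^2-\|a(s)\|^2,\qquad\text{and so}\qquad \sum_t\Delta_t^2\le\|a\|^2. \tag{1}$$

A word has $\Theta(\log(NM/\epsilon\eta\delta))$ bits. The usual word operations take constant time. These include arithmetic in a binary field of word size, locating the lowest set bit, and drawing a random word. A 5-wise independent hash function, given by a random polynomial of degree at most 4, thus takes $O(1)$ words and $O(1)$ time. All stored randomness counts as space. Logarithms are binary.

## 4 Background on Haar Wavelets

For $1\le j\le n$, each dyadic interval of length $2^j$ carries a wavelet of *level* $j$. It equals $-2^{-j/2}$ on the left half of the interval and $2^{-j/2}$ on the right half. We assign the constant unit vector to level $n$ as well. These $N$ vectors $\zeta_\ell$ form an orthonormal basis. Each position lies in the support of at most two vectors of each level. The vectors of level greater than $j$, for $j<n$, span the signals that are constant on dyadic intervals of length $2^j$.

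Let $w_\ell=\langle a,\zeta_\ell\rangle$, and let $E_B$ be the sum of the $B$ largest values $w_\ell^2$, where $1\le B\le N$. For a set $S$ of indices, $w_S$ is the restriction of $w$ to $S$, and $P_S$ is the projection onto the corresponding basis vectors. Following [9], the *pseudoenergy* of a representation $R=\sum_{\ell\in S}\hat w_\ell\zeta_\ell$ is
$$\operatorname{pe}(R)=\|a\|^2-\|a-R\|^2=\|w_S\|^2-\|\hat w_S-w_S\|^2. \tag{2}$$
Its maximum over representations with at most $B$ terms is $E_B$.

We say that an algorithm has the *energy guarantee* if, whenever $E_B\ge\eta\|a\|^2$, it outputs with probability at least $2/3$ a representation of at most $B$ terms with pseudoenergy at least $(1-\epsilon)\eta\|a\|^2$.

## 5 Some Foundational Limits

We first ask how much space the energy guarantee requires. In both theorems, Alice runs the algorithm on a prefix of the stream and hands its memory to Bob, who finishes the stream.

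**Theorem 1.** *Let $\epsilon\le1/1000$, $\eta\le1/8$, and $M\ge N\ge C(B/\epsilon^2\eta)^2$, for a large constant $C$. In the cash register model, the energy guarantee requires $\Omega(B/(\epsilon^2\eta))$ bits.*

**Proof.** Put $V=\lfloor1/(100\epsilon)\rfloor\ge10$. Alice has uniform random bits $z_1,\dots,z_L$, and two dyadic blocks $(k,0),(k,1)$ of length $D$ for each $k\le L$. She adds 1 at the second position of block $(k,z_k)$ and at the first position of block $(k,1-z_k)$. Bob chooses $B$ indices $k$ and adds $V$ at the second position of both blocks of each. Then $\|a\|^2=2L+2BV(V+1)$.

Let $L$ be the largest integer for which $\eta\|a\|^2\le B(V+1)^2/2$. Then $L\ge B(V+1)^2/(8\eta)$. Take $D$ to be the least power of two that is at least $2\|a\|^2$. The blocks fit in the domain if $C$ is large.

For each chosen $k$, the first level-1 coefficient of block $(k,z_k)$ has square $(V+1)^2/2$. Every other coefficient has square at most $(V-1)^2/2$. Indeed, this is clear at level 1, the squares at levels $2,\dots,\log D$ are at most $(V+1)^2/4$, and the higher levels have total energy at most $2\|a\|^2/D\le1$. Thus $E_B=B(V+1)^2/2$ and $E_B-1/4\le\eta\|a\|^2\le E_B$.

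Suppose a successful output omits $x$ of the $B$ largest coefficients. By (2),
$$2Vx\le\epsilon E_B+1/4\le BV/100+1/4,$$
so $x\le B/50$. The output has at most $x$ other terms. Bob guesses $z_k$ from which of its two blocks has its first level-1 wavelet in the output, and errs on at most $2x\le B/25$ chosen indices.

Bob can do this for $\lfloor L/B\rfloor$ disjoint groups of indices, starting each time from Alice's memory. His average error probability is at most $1/3+1/25<0.4$. By Fano's inequality and the independence of the bits, the memory has $\Omega(L)$ bits. □

For the dependence on $N$, let $B\le\sqrt N$, and let $b$ be the largest power of two not exceeding $\max(1,B-1)$. Thus $b\le B\le2b$. Split the domain into $b$ dyadic blocks of length $D=N/b\ge\sqrt N$. Let $X$ be the 0/1 vector with a single 1 in each block, placed uniformly and independently. It has energy $b$, half of which lies in $b$ coefficients of level 1.

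**Lemma 2.** *Fix $\alpha>0$ and let $N$ be large. If a random set $S$ of at most $3b$ indices satisfies $\|P_SX\|^2\ge\alpha b$ with probability at least $2/3$, then the mutual information $I(X;S)$ is $\Omega(b\log N)$.*

**Proof.** First let $S$ be fixed, and put $j=\lfloor\frac12\log D\rfloor$. The levels above $j$ hold energy $b2^{-j}\le\alpha b/2$. The supports of the remaining vectors of $S$ cover at most $3b\sqrt D$ positions. So $\|P_SX\|^2\ge\alpha b$ forces at least $\alpha b/2$ ones of $X$ into these positions, while the expected number is at most $3b/\sqrt D$. By the Chernoff bound, this has probability at most
$$p=\big(6e/(\alpha\sqrt D)\big)^{\alpha b/2}=N^{-\Omega(b)}.$$
The event thus has probability at most $p$ under the product of the marginals of $X$ and $S$, and at least $2/3$ under their joint law. Data processing for relative entropy gives $I(X;S)\ge\frac23\log(1/p)-1$. □

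**Theorem 3.** *Fix $\epsilon\le1/2$ and $\eta\le1/4$. Let $B\le\sqrt N$ and $M=N^2$, with $N$ large.*

1. *In the cash register model, the energy guarantee requires $\Omega(B\log N)$ bits.*
2. *If increments may be negative, it requires $\Omega(B\log^2N)$ bits, even if the signal stays nonnegative.*
3. *For $B\ge2$, finding with probability $2/3$ a $B$-term representation whose squared error is at most $3/2$ times the minimum requires $\Omega(B\log^2N)$ bits, even in the cash register model.*

**Proof.** For part 1, Alice streams $X$. Since $E_B\ge b/2$, a successful output has an index set $S$ with $\|P_SX\|^2\ge\eta b/2$, and Lemma 2 applies.

For the other parts, let $\Gamma$ be a large integer depending only on $\eta$, and put $\rho=1/(\Gamma-1)$. Let $u=\Theta(\log N)$ be maximal with $\Gamma^{u+1}\le N/2$. Alice streams $\sum_{k=1}^u\Gamma^kX_k$, where the $X_k$ are independent copies of $X$. We show that, given her memory $W$ and $X_{k+1},\dots,X_u$, Bob can produce a set to which Lemma 2 applies for $X_k$. This suffices, because the entropy of $W$ is then at least
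$$\sum_kI(X_k;W\mid X_{k+1},\dots,X_u)=\Omega(ub\log N).$$

For part 2, Bob deletes the terms that he knows. The signal becomes $a=\Gamma^k(X_k+f)$, where $f\ge0$ and $\|f\|\le\rho\sqrt b$. We have
$$E_B/\|a\|^2\ge(2^{-1/2}-\rho)^2/(1+\rho)^2\ge1/4.$$
The index set $S$ of a successful output therefore satisfies $\|P_Sa\|^2\ge\Gamma^{2k}\eta b/2$. Hence $\|P_SX_k\|\ge(\sqrt{\eta/2}-\rho)\sqrt b\ge\sqrt{\eta b}/2$.

For part 3, Bob inserts the nonnegative vector $\Gamma^{u+1}\mathbf 1-\sum_{k'>k}\Gamma^{k'}X_{k'}$. Now $a=\Gamma^{u+1}\mathbf 1+\Gamma^k(X_k+f)$. Since $B\ge b+1$, one may use the constant vector and $b$ level-1 wavelets, so the minimum error norm is at most $\Gamma^k(2^{-1/2}+\rho)\sqrt b$. Let $S$ consist of the indices of a successful output and that of the constant vector. Then $|S|\le3b$ and
$$\|X_k-P_SX_k\|\le\big(\sqrt{3/2}\,(2^{-1/2}+\rho)+\rho\big)\sqrt b\le\sqrt{4b/5}.$$
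So $\|P_SX_k\|^2\ge b/5$. All of these streams have total weight at most $N^2$. □

To save the factor $\log N$ in space, an algorithm must therefore use both features of the problem in [9]: increments are positive, and accuracy is measured against the energy of the signal. The next section shows that these two features are enough.

## 6 The Streaming Algorithm

### 6.1 Overall Description

Each item is first *thinned* into a few signed updates of wavelet coefficients. The updates are hashed into buckets, and each bucket runs a *finder* that occupies $O(1)$ words. If the bucket contains a large coefficient and the others stay quiet, the finder learns the index of the large one while its value moves. The answers of the finders form a list of candidates. An independent Count-Sketch estimates the candidates, and we keep the best $B$.

The difficulty is that a bucket must stay quiet throughout the stream, and a union bound over time or over levels would bring back a factor $\log N$. We begin with the inequality that avoids this.

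### 6.2 Details of the Approach

#### 6.2.1 A Maximal Inequality for Hashed Coefficients

Let $v_\ell=\langle a,|\zeta_\ell|\rangle$, with the absolute value taken entrywise. This is the total distance that coefficient $\ell$ travels during the stream. The sum of the $v_\ell^2$ can be as large as $\|a\|^2\log N$. Nevertheless, few of them are large, as a telescoping argument of a standard kind shows.

**Lemma 4.** *For every $\theta>0$, at most $8\|a\|^2/\theta^2$ indices have $v_\ell\ge\theta$.*

**Proof.** For a dyadic interval $I$, put $\mu_I=|I|^{-1/2}\sum_{i\in I}a_i$. This is $v_\ell$ for the wavelet on $I$. If $I',I''$ are the halves of $I$, then $\mu_{I'}+\mu_{I''}=\sqrt2\,\mu_I$.

Let $\varphi(x)=x^2$ for $0\le x\le\theta/2$, and $\varphi(x)=\theta x-\theta^2/4$ for $x\ge\theta/2$. The function $\varphi$ is convex, $0\le\varphi(x)\le x^2$, and $\varphi(x)/x^2$ is nonincreasing. Hence
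$$\varphi(\mu_{I'})+\varphi(\mu_{I''})-\varphi(\mu_I)\ge2\varphi(\mu_I/\sqrt2)-\varphi(\mu_I)\ge0.$$
If $\mu_I\ge\theta$, the middle expression equals $(\sqrt2-1)\theta\mu_I-\theta^2/4\ge\theta^2/7$. Summed over all $I$ with $|I|\ge2$, the left side telescopes to at most $\sum_i\varphi(a_i)\le\|a\|^2$. So at most $7\|a\|^2/\theta^2$ wavelets are counted. The constant vector is counted only if $\|a\|^2/\theta^2\ge1$. □

Call $\xi=(\xi_\ell)$ a *$q$-sample* if its entries are 4-wise independent, symmetric, $\{-1,0,1\}$-valued, and each nonzero with probability at most $q$. Expanding the fourth power gives, for every vector $x$,
$$\mathbb E\langle\xi,x\rangle^4\le q\sum_\ell x_\ell^4+3q^2\|x\|^4. \tag{3}$$

**Lemma 5.** *Let $\xi$ be a $q$-sample and $Y(t)=\sum_\ell\xi_\ell\langle a(t),\zeta_\ell\rangle$. For every $\lambda>0$,*
$$\Pr\big[\max_t|Y(t)|>\lambda\big]=O(q\|a\|^2/\lambda^2).$$

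**Proof.** Scale so that $\|a\|=1$. It is enough to bound $\Pr[\max_t|Y(t)|>4\lambda]$ by $O(q/\lambda^2)$, and we may assume $q\le\lambda^2$.

Interpolate $a(t)$ linearly to real $t\in[0,m]$. The first inequality in (1) remains true. For a time interval $J=[t,t']$, put
$$a(J)=a(t')-a(t),\qquad x_\ell(J)=\langle a(J),\zeta_\ell\rangle,\qquad v_\ell(J)=\langle a(J),|\zeta_\ell|\rangle.$$
Then $|x_\ell(J)|\le v_\ell(J)\le v_\ell$, and $v_\ell(J)$ grows with $J$.

By Lemma 4, except with probability $8q/\lambda^2$, we have $\xi_\ell=0$ whenever $v_\ell>\lambda$. It remains to bound the contribution of $G=\{\ell:0<v_\ell\le\lambda\}$. Split $G$ into the classes
$$G_k=\{\ell:2^{-k-1}\lambda<v_\ell\le2^{-k}\lambda\},\qquad k\ge0.$$
Lemma 4 also gives $\sum_Gv_\ell^3\le\int_0^\lambda3\theta^2\cdot8\theta^{-2}\,d\theta=24\lambda$. The clock
$$c(t)=\frac12\|a(t)\|^2+\frac1{48\lambda}\sum_{\ell\in G}v_\ell^2\,v_\ell([0,t])$$
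is therefore continuous and strictly increasing, with $c(0)=0$ and $c(m)\le1$. Let $\mathcal P_s$ divide $[0,m]$ into $2^s$ intervals on which $c$ increases equally. These partitions are nested. By (1) and Parseval's identity, every $J\in\mathcal P_s$ satisfies
$$\sum_\ell x_\ell(J)^2\le2^{1-s},\qquad\sum_{\ell\in G}v_\ell^2\,v_\ell(J)\le48\lambda\,2^{-s}. \tag{4}$$

By continuity, it suffices to consider $t<m$. Let $\pi_s$ be the last endpoint of $\mathcal P_s$ that is at most $t$. Then $\pi_0=0$, and $[\pi_{s-1},\pi_s]$ is a point or a member of $\mathcal P_s$. For $\ell\in G_k$, we follow this chain for $6k$ steps:
$$x_\ell([0,t])=\sum_{s=1}^{6k}x_\ell([\pi_{s-1},\pi_s])+x_\ell([\pi_{6k},t]).$$
The contribution of $G$ to $Y(t)$ is thus at most $\sum_{s\ge1}A_s+\sum_{k\ge0}\Phi_k$ in absolute value, where
$$A_s=\max_{J\in\mathcal P_s}\Big|\sum_{k\ge s/6}\sum_{\ell\in G_k}\xi_\ell x_\ell(J)\Big|,\qquad\Phi_k=\max_{J\in\mathcal P_{6k}}\sum_{\ell\in G_k}|\xi_\ell|\,v_\ell(J).$$

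Every term in $A_s$ has $x_\ell(J)^2\le2^{-s/3}\lambda^2$. Bound the maximum of the fourth powers by their sum, and use (3) and (4):
$$\mathbb EA_s^4\le2^s\big(q\,2^{-s/3}\lambda^22^{1-s}+3q^24^{1-s}\big)\le14q\lambda^22^{-s/3}.$$
By Minkowski's inequality, $\mathbb E(\sum_sA_s)^4=O(q\lambda^2)$. Hence $\Pr[\sum_sA_s>\lambda]=O(q/\lambda^2)$.

For $\Phi_k$, note that nonnegative numbers $z_\ell$ satisfy
$$\Big(\sum z_\ell-\max z_\ell\Big)^2\le\sum_\ell z_\ell\Big(\sum_{\ell'}z_{\ell'}-z_\ell\Big)=\sum_{\ell\ne\ell'}z_\ell z_{\ell'}.$$
Apply this to $z_\ell=|\xi_\ell|v_\ell(J)\le2^{-k}\lambda$, for $\ell\in G_k$ and $J\in\mathcal P_{6k}$. By (4), $\sum_{G_k}v_\ell(J)\le192\cdot2^{-4k}/\lambda$. Pairwise independence now shows that $\Psi_k=\max(\Phi_k-2^{-k}\lambda,0)$ satisfies
$$\mathbb E\Psi_k^2\le2^{6k}q^2\big(192\cdot2^{-4k}/\lambda\big)^2\le192^2q\,4^{-k}.$$
So $\mathbb E(\sum_k\Psi_k)^2=O(q)$, and $\Pr[\sum_k\Psi_k>\lambda]=O(q/\lambda^2)$. Finally, $\sum_k\Phi_k\le2\lambda+\sum_k\Psi_k$. □

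#### 6.2.2 Thinning the Levels

Fix an even integer $j_0\ge4$. Put $p_j=1$ for $j\le j_0$, and $p_j=2^{-\lceil(j-j_0)/2\rceil-1}$ for $j>j_0$. The latter values sum to 1.

For each item $(i,\Delta)$, select all levels $j\le j_0$. Also select one level $j>j_0$ with probability $p_j$, using fresh random bits. Levels above $n$ are ignored, so the random level can be drawn in constant time. For each $\zeta_\ell$ of a selected level $j$ whose support contains $i$, emit the *update* $(\ell,\ \Delta\zeta_\ell(i)/p_j)$.

An item produces at most $j_0+2$ updates. Their amounts have magnitude between $2^{-j_0/2}$ and $\Delta$, and lie in $2^{-j_0}\mathbb Z[\sqrt2]$. We store such numbers as pairs of integers, so that sums and comparisons are exact. Let $y^{(k)}$ be the vector of totals after $k$ updates, and let $y$ be the final vector.

**Lemma 6.**

1. *$\mathbb Ey=w$ and $\sum_\ell\operatorname{Var}y_\ell\le15\cdot2^{-j_0}\|a\|^2$.*
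2. *If $\xi$ is a $q$-sample independent of the thinning, then for every $\lambda>0$,*
$$\Pr\big[\max_k|\langle\xi,y^{(k)}\rangle|>\lambda\big]\le C_1q\|a\|^2/\lambda^2,$$
*where $C_1$ is an absolute constant.*

**Proof.** Let $z_{t,\ell}$ be the amount that item $t$ sends to $\ell$, or zero if there is none. Its mean is $\Delta_t\zeta_\ell(i_t)$. If $\zeta_\ell$ has level $j$ and its support contains $i_t$, then $\mathbb Ez_{t,\ell}^2=\Delta_t^22^{-j}/p_j$. This is at most $3\Delta_t^22^{-(j+j_0)/2}$ for $j>j_0$, and at most $3\Delta_t^22^{-j/2}$ for all $j$.

Only the levels above $j_0$ are random, and the items are thinned independently. So, by (1),
$$\sum_\ell\operatorname{Var}y_\ell\le\sum_t6\Delta_t^2\sum_{j>j_0}2^{-(j+j_0)/2}\le15\cdot2^{-j_0}\|a\|^2.$$

For part 2, let $U_t=\sum_\ell|\xi_\ell z_{t,\ell}|$. Minkowski's inequality gives
$$(\mathbb EU_t^2)^{1/2}\le\sum_j2\big(3q\Delta_t^22^{-j/2}\big)^{1/2}=O(\sqrt q\,\Delta_t).$$
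Thus $\sum_t\mathbb EU_t^2=O(q\|a\|^2)$. After $t$ items and any part of the next one, $\langle\xi,y^{(k)}\rangle$ is the sum of three terms:
$$Y(t),\qquad\sum_{t'\le t}\langle\xi,z_{t'}-\mathbb Ez_{t'}\rangle,\qquad\text{and a remainder of magnitude at most }U_{t+1}.$$
Each term exceeds $\lambda/3$ in magnitude at some time with probability $O(q\|a\|^2/\lambda^2)$. For the first, this is Lemma 5. For the second, condition on $\xi$. The summands are then independent and centered, with variances at most $\mathbb E[U_{t'}^2\mid\xi]$, and Kolmogorov's maximal inequality applies. For the third, use Markov's inequality and a union bound. □

#### 6.2.3 Finding One Large Coefficient

Suppose each index $\ell$ has a sign $\chi(\ell)$ and a binary label $h(\ell)$ of length
$$r_{\max}=4\big\lceil\log\big((j_0+2)M2^{j_0}\big)\big\rceil.$$
Put $\beta_r=2^{-\lfloor r/4\rfloor}$, so that $\sum_{r\ge0}\beta_r=8$.

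A finder receives the updates to a set of indices, its *bucket*. It works in epochs. Between epochs it retains only an *answer* and a scale $\sigma$, initially $2^{-j_0/2}$. Each epoch starts with counters $Z=X_0=X_1=0$, an empty string $p$, and no *guess*. An update $(\ell,z)$ is handled as follows.

1. **Search.** Skip this step if a guess has been made or $h(\ell)$ does not begin with $p$. Let $r=|p|$ and $\tau_r=\sigma\beta_r/64$.
   - If $|z|\ge\tau_r$, make $\ell$ the guess.
   - Otherwise, add $\chi(\ell)z$ to $X_b$, where $b$ is bit $r+1$ of $h(\ell)$. If now $|X_b|\ge\tau_r$, append $b$ to $p$ and set $X_0=X_1=0$.
2. **Close the epoch, if it is due.** Add $\chi(\ell)z$ to $Z$.
   - If $|z|\ge\sigma$, make $\ell$ the answer.
   - Otherwise, if $|Z|\ge\sigma$, make the guess (if there is one) the answer.
   - In either of these two cases, replace $\sigma$ by $2\max(\sigma,|z|)$ and start a new epoch.

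The scale never exceeds twice the total magnitude of all updates, so $\sigma\le2(j_0+2)M$. Hence $\tau_{r_{\max}}<2^{-j_0/2}$. Every update is larger than this, so the search never asks for a bit beyond the label. The finder uses $O(1)$ words and $O(1)$ time per update.

Fix an index $H$ in the bucket. For a string $p$, let $Y_p$ denote the running value of $\sum\chi(\ell)y^{(k)}_\ell$ over those $\ell\ne H$ in the bucket whose labels begin with $p$. Call the bucket *$\nu$-quiet around $H$* if $|Y_p|\le\nu\beta_r$ at all times, for every $r\le r_{\max}$ and every $p$ of length $r$ that agrees with $h(H)$ except possibly in bit $r$. This includes the empty string $\emptyset$.

**Lemma 7.** *If the bucket is $\nu$-quiet around $H$ and $|y_H|\ge800\nu>0$, then the final answer is $H$.*

**Proof.** The first update closes an epoch, so some epoch is completed. For a completed epoch with scale $\sigma$ and last amount $z$, put $\omega=\max(\sigma,|z|)$. The epoch ends with $|Z|\le2\omega$, and the next scale is $2\omega$. In particular, $\omega$ at least doubles from one epoch to the next.

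From now on, consider the last completed epoch. The completed epochs contribute at most $4\omega$ in magnitude to the signed sum of all updates, and the unfinished one contributes at most $2\omega$. That sum is $\chi(H)y_H+Y_\emptyset$, which has magnitude at least $799\nu$. So $\omega>128\nu$.

An update to an index other than $H$ changes $Y_\emptyset$ by its whole amount, so it has magnitude at most $2\nu$. If the epoch ended with $|z|\ge\sigma$, then $|z|=\omega>2\nu$, and the answer is $H$.

Otherwise, $\sigma=\omega$ and the epoch ended with $|Z|\ge\sigma$. The total of $H$ then changed during the epoch by at least $\sigma-2\nu>3\sigma/8$. Also, $\tau_r>2\nu\beta_r$ for all $r$.

We claim that $p$ remains a prefix of $h(H)$ during this epoch, and that only $H$ can be guessed. Suppose $p$ is such a prefix, of length $r$. An update to $\ell\ne H$ that enters the search changes $Y_p$ by its whole amount. Its magnitude is thus at most $2\nu\beta_r<\tau_r$, and $\ell$ is not guessed. If $b$ is the wrong next bit, then $X_b$ is an increment of $Y_{pb}$, so $|X_b|\le2\nu\beta_{r+1}<\tau_r$. Only the correct bit can be appended, and the claim follows by induction.

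Suppose that no guess is made. Then every update to $H$ is added to the counter $X_b$ of the correct next bit. While $|p|=r$, that counter stays below $2\tau_r$ in magnitude, and the other indices contribute at most $2\nu\beta_{r+1}<\tau_r$ to it. So the total of $H$ changes by at most $3\tau_r$ in this round. Over the epoch it changes by at most $3\sum_r\tau_r\le3\sigma/8$, a contradiction. Hence $H$ is guessed and becomes the answer. □

#### 6.2.4 Listing Candidates

A *table* consists of $Q$ finders, where $Q$ is a power of two. It has its own thinning of the stream. It also has its own 5-wise independent hash function, which assigns a uniform triple (bucket, sign, label) to each index. Its *list* is the set of answers of its finders.

**Lemma 8.** *There is an absolute constant $C_2$ with the following property. If $w_H^2\ge C_2\|a\|^2/Q$ and $\operatorname{Var}y_H\le w_H^2/40$, then the list contains $H$ with probability at least $1/2$.*

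**Proof.** Put $\nu=|w_H|/1600$. By Chebyshev's inequality, $|y_H|\ge800\nu$ except with probability $1/10$.

Condition on the hash value of $H$. For a string $p$ of length $r$, we have $Y_p=\langle\xi,y^{(k)}\rangle$ for a $(2^{-r}/Q)$-sample $\xi$ that is independent of the thinning. At most two strings of each length matter, and $\beta_r^{-2}\le2^{r/2}$. By Lemma 6, the bucket of $H$ fails to be $\nu$-quiet with probability at most
$$\sum_{r\ge0}\frac{2C_12^{-r}\|a\|^2}{Q\nu^2\beta_r^2}\le\frac{2C_1\|a\|^2}{Q\nu^2}\sum_{r\ge0}2^{-r/2}.$$
This is at most $1/10$ if $C_2$ is large. Now apply Lemma 7. □

#### 6.2.5 Building the Representation

We estimate the candidates with a Count-Sketch [5]. A row of it hashes the indices, with random signs, into $K$ counters. We use two standard facts about a row built for a vector $y$ with 4-wise independent hashing [1], [5], [18].

- The counter of $\ell$, multiplied by the sign of $\ell$, estimates $y_\ell$ with mean squared error at most $\|y\|^2/K$.
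- The sum of the squared counters has mean $\|y\|^2$ and variance at most $2\|y\|^4/K$.

**Theorem 9.** *Let $1\le B\le N$ and $\epsilon,\eta,\delta\in(0,1)$. There is a one-pass algorithm for the cash register model that uses*
$$O\Big(\frac B{\epsilon^2\eta}\log\frac2{\eta\delta}\Big)\ \text{words and}\quad O\Big(\log^2\frac2{\epsilon\eta\delta}\Big)\ \text{worst-case time per item}.$$
*It outputs either a representation $R$ of at most $B$ terms or "no good representation." With probability at least $1-\delta$, both of the following hold.*

1. *If $E_B\ge\eta\|a\|^2$, it outputs an $R$ with $\operatorname{pe}(R)\ge(1-\epsilon)E_B$.*
2. *Any $R$ that it outputs has $\operatorname{pe}(R)\ge(1-\epsilon)\eta\|a\|^2$. In particular, it reports "no good representation" if $E_B<(1-\epsilon)\eta\|a\|^2$.*

**Proof.** Put $\kappa=\epsilon/50$ and $\gamma^2=\kappa^2\eta/B$. Let $j_0$ be the least even integer with $2^{-j_0}\le\delta\kappa^2\eta^2/75$. The algorithm maintains two independent structures.

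- It keeps $d_1=\lceil\log(5/\kappa\delta)\rceil$ independent tables, with $Q$ the least power of two that is at least $C_2B/(\kappa\eta)$. Let $\mathcal C$ be the union of their lists.
- It keeps a Count-Sketch of one further thinned stream. There are $d$ independent rows, and $K$ is the least power of two that is at least $64/\gamma^2$. Here $d\ge5$ is an odd integer of order $\log(2/\eta\delta)$, with a large constant.

At the end, let $\hat w_\ell$ be the median of the row estimates for each $\ell\in\mathcal C$. Let $\hat E$ be the median of the rows' sums of squares. Let $\hat S$ consist of the $B$ candidates with the largest $|\hat w_\ell|$, or all candidates if there are fewer. Put
$$R=\sum_{\ell\in\hat S}\hat w_\ell\zeta_\ell,\qquad\hat P=\|\hat w_{\hat S}\|^2.$$
Output $R$ if $\hat P\ge(1-\epsilon/2)\eta\hat E$. Otherwise report "no good representation."

*Cost.* The space is $O(d_1Q+dK)$ words. This is within the stated bound, since $\kappa\log(5/\kappa\delta)=O(\log(2/\delta))$. An item takes $O(j_0(d_1+d))$ time.

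For the analysis, scale so that $\|a\|=1$, and put $E^*=\max(E_B,\eta)$. We exclude five bad events, each of probability at most $\delta/5$.

*The candidates.* Let $T$ index the $B$ largest coefficients. Those with $w_\ell^2<\kappa\eta/B$ have total energy at most $\kappa\eta$. By Lemma 6, those with $\operatorname{Var}y_\ell>w_\ell^2/40$ have total energy at most $600\cdot2^{-j_0}\le\kappa\eta$. By Lemma 8, each remaining member of $T$ is missed by all the tables with probability at most $2^{-d_1}\le\kappa\delta/5$. Markov's inequality, applied to the missed energy, shows that except with probability $\delta/5$,
$$\|w_{T\cap\mathcal C}\|^2\ge E_B-3\kappa E^*. \tag{5}$$

*The estimates.* From now on, $y$ is the thinned vector seen by the Count-Sketch. By Lemma 6, $\|y-w\|\le\kappa\eta$ except with probability $\delta/5$. Condition on such a $y$ and on $\mathcal C$. Then $\|y\|\le2$, and $\big|\|y_S\|^2-\|w_S\|^2\big|\le3\kappa\eta$ for every set $S$.

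Let $e_\ell=\hat w_\ell-y_\ell$. For $x\ge1$, one row errs by more than $x\gamma$ with probability at most $1/(16x^2)$. Hence
$$\Pr[|e_\ell|>x\gamma]\le2^d(16x^2)^{-d/2}=(2x)^{-d}.$$
Integrating this tail gives
$$\mathbb E\big[e_\ell^2\,\mathbf 1(|e_\ell|>x\gamma)\big]\le3\gamma^22^{-d}x^{2-d}.$$
Define
$$F_1=\sum_{\ell\in\mathcal C}y_\ell^2e_\ell^2\,\mathbf 1(|e_\ell|>\gamma),\qquad F_2=\sum_{\ell\in\mathcal C}e_\ell^2\,\mathbf 1(e_\ell^2>\gamma^2/\kappa).$$
Taking $x=1$ and $x=\kappa^{-1/2}$, we obtain
$$\mathbb EF_1\le12\gamma^22^{-d},\qquad\mathbb EF_2\le3d_1Q\gamma^2\kappa\,2^{-d}=O(\kappa\log(2/\delta))\,2^{-d}.$$
By the choice of $d$, each of the bounds $F_1\le\gamma^2\eta$ and $F_2\le\kappa\eta$ fails with probability at most $\delta/5$.

A row's sum of squares differs from $\|y\|^2$ by more than $\kappa\|y\|^2$ with probability at most $1/32$. The median does so with probability at most $2^{-d}\le\delta/5$. Outside this last event,
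$$|\hat E-1|\le7\kappa. \tag{6}$$

*The selection.* Assume that no bad event occurs. Let $S\subseteq\mathcal C$ be any set of at most $B$ indices. Then $\|y_S\|^2\le2E^*$, and
$$\|e_S\|^2\le B\gamma^2/\kappa+F_2\le2\kappa\eta.$$
By the Cauchy–Schwarz inequality,
$$\sum_{\ell\in S}|y_\ell e_\ell|\le\big(B(\gamma^2\|y_S\|^2+F_1)\big)^{1/2}\le\kappa\big(\eta(2E^*+\eta)\big)^{1/2}\le2\kappa E^*.$$
It follows that
$$\big|\|\hat w_S\|^2-\|w_S\|^2\big|\le9\kappa E^*,\qquad\|\hat w_S-w_S\|^2\le5\kappa\eta. \tag{7}$$

By the choice of $\hat S$, we have $\hat P\ge\|\hat w_{T\cap\mathcal C}\|^2$. Apply (7) to $T\cap\mathcal C$ and use (5). Then apply (7) to $\hat S$ and use (2). This gives
$$\hat P\ge E_B-12\kappa E^*,\qquad|\hat P-\operatorname{pe}(R)|\le14\kappa E^*. \tag{8}$$

If $E_B\ge\eta$, then $E^*=E_B$. By (6) and (8),
$$\hat P\ge(1-12\kappa)\eta\ge(1-25\kappa)\eta\hat E.$$
So $R$ is output, and $\operatorname{pe}(R)\ge(1-26\kappa)E_B\ge(1-\epsilon)E_B$.

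If $E_B<\eta$, then $E^*=\eta$. If $R$ is output in this case, then
$$\operatorname{pe}(R)\ge(1-25\kappa)(1-7\kappa)\eta-14\kappa\eta\ge(1-\epsilon)\eta.$$
Both claims follow, since $\operatorname{pe}(R)\le E_B$ always holds. □

#### 6.2.6 Discussion

Building $R$ requires no scan of the $N$ coefficients. We only remove duplicates from $\mathcal C$, estimate its members, and sort them. The time is at most the space bound multiplied by $O(\log(2B/\epsilon\eta\delta))$. The algorithm does not need to know the length of the stream, so a query may be posed at any fixed time.

The finders adapt to the stream, so our summary is not a linear sketch, and we give no way to merge two summaries. We have not optimized the constants or run experiments.

## 7 Conclusions

For streams of positive increments and fixed accuracy parameters, a good $B$-term Haar representation can be found in $O(B)$ words and constant time per item. In the range of Theorem 3, this space is optimal, while supporting deletions or approximating the minimum error within a factor $3/2$ costs a further factor of $\log N$. When $\epsilon$ and $\eta$ tend to zero, Theorems 1 and 9 leave a gap of one word length times $O(\log(2/\eta))$, at constant failure probability. Closing that gap remains open. It would also be useful to know which other bases, such as the Fourier basis, admit the same space bound.
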